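# Minimax Detection of Reward Deterioration from the Mean and Covariance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The rewards of a fixed agent can be modeled as i.i.d. across episodes and arbitrarily dependent within them. We ask how early their deterioration can be detected when only the mean and the invertible covariance of an episode are known, and the error bounds must hold for every law with these moments.

For deadlines inside an episode we solve the problem exactly. Every sequential test is dominated by one that applies a causal affine filter and accumulates the squared output. For any finite list of mean shifts and deadlines, the minimax filter solves a semidefinite program.

For a stationary covariance with a continuous positive spectral density, the minimax delay for a drop of size $\epsilon$ at an unknown time is asymptotic to $\frac{\pi\sigma}{2\epsilon}\sqrt{T/\alpha}$. Here $T$ is the episode length, $\alpha$ the false alarm probability and $\sigma^2$ the long-run variance. This holds when the delay is large but $o(T)$, misses are rare, and false alarms are much rarer. For persistent changes from a convex family and small false alarm rates, we determine the minimax delay for every covariance up to universal constants, whether it is shorter or longer than an episode.

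## 1 Introduction

A deployed reinforcement learning (RL) agent needs a monitor that notices when its rewards fall. Greenberg & Mannor (2021) proposed to build this monitor from the mean and covariance of the rewards in an episode. Their Uniform Degradation Test (UDT) is optimal for normal rewards at a fixed sample size. Without normality, it is at least as powerful as the mean test in the limit of many episodes. For online use, they repeat the test and calibrate it by a bootstrap (BFAR).

A main motivation for their framework is a **failure that must be flagged before the episode ends**. Neither guarantee tells us how to do this optimally. A part of one episode contains no independent blocks to average. Whitening makes the rewards uncorrelated, but gives neither independence nor a martingale.

In this work we find the optimal sequential test when the two moments are all that is known about an episode.

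- **The form of the test.** Every test is dominated by an *energy test*, which accumulates the squared output of a causal filter (Theorem 4.1).
- **Exact optimality.** We identify the minimax energy test for any covariance, any family of degradations with deadlines in the episode, and any miss probability (Theorem 4.2).
- **The price of early detection.** When misses are rare and false alarms much rarer, one number, a *capacity*, gives the minimax false alarm probability. The answer is unchanged if power is required only under normal noise (Theorem 4.3).
- **All time scales.** For persistent changes from a convex family and small false alarm rates, we determine the minimax delay up to universal constants (Theorem 5.2).

The optimal test can differ sharply from familiar ones. For uncorrelated rewards of equal variance and an unknown onset, an asymptotically optimal filter is a quarter of a cosine wave. The delay grows as $\sqrt{T/\alpha}$, whereas independent normal noise allows logarithmic growth (Theorem 6.1). For some covariances, scanning with the normal likelihood ratio multiplies the worst-case false alarm probability by a factor proportional to the delay (Proposition 6.3).

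Sections 2 and 3 set up the problem. Section 4 treats one episode and Section 5 a stream of episodes. Section 6 gives explicit solutions, and Section 7 reviews earlier work. Full proofs are in Appendix A.

## 2 Preliminaries

**Episodic signals.** The rewards $X\in\mathbb R^T$ of an episode have known mean $\mu$ and known covariance $\Sigma\succ0$. We work with the deficit $Y=\mu-X$, so a degradation is a positive shift. Let $\mathcal P$ be the set of all laws with mean zero and covariance $\Sigma$. Densities are not required.

We write $y_{1:t}$ for a prefix of a vector, $S_t$ for the block of a matrix up to index $t$, and $|\cdot|$ for the Euclidean norm. To handle affine functions we add a coordinate with index $0$ and unit vector $e_0$, and set
$$\tilde y=(1,y),\qquad \tilde\Sigma=\operatorname{diag}(1,\Sigma).$$

**Sequential tests.** A test is a stopping time, possibly randomized. We describe it by Borel functions $\phi_t:\mathbb R^t\to[0,1]$, where $\phi_t(y)$ is the probability of an alarm by time $t$ on input $y$. These are nondecreasing in $t$ along every path. The test is *deterministic* if they take only the values 0 and 1.

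## 3 Problem Setup

A *specification* is a sequence $\mathbb A=(A_1,\dots,A_T)$ of sets $A_t\subseteq\mathbb R^t$, not all empty. A vector $\theta\in A_t$ is a degradation that must be caught by time $t$. This covers uniform and partial degradation, unknown onsets, and earlier deadlines for larger failures.

**Setup 1 (One episode).** Define
$$\mathrm{FA}(\phi)=\sup_{P\in\mathcal P}E_P\,\phi_T(\xi),\qquad
\mathrm{Miss}(\phi)=\sup_{t,\ \theta\in A_t,\ P\in\mathcal P}E_P\,[1-\phi_t(\theta+\xi_{1:t})],$$
where $\xi\sim P$. Given $\delta\in(0,1)$, we minimize $\mathrm{FA}$ subject to $\mathrm{Miss}\le\delta$.

**Setup 2 (A stream of episodes).** Without a change, the episodes are i.i.d. with an unknown law in $\mathcal P$. The alarm may then fall in any given $\tilde h$ consecutive episodes with probability at most $\alpha_0$.

From the episode of the change onward, the noise vectors are independent, with arbitrary laws in $\mathcal P$. Detection guarantees must hold conditionally on any values of the earlier episodes and on no alarm during them, in the spirit of Lorden (1971).

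## 4 Optimization of Within-Episode Tests

**Definition 4.1 (Energy test).** Let $L$ be a lower-triangular matrix indexed by $0,\dots,T$. Its *energy* and *cost* are
$$\mathcal E_t(y)=\sum_{s=0}^t(L\tilde y)_s^2,\qquad \operatorname{tr}(L\tilde\Sigma L^\top).$$
The deterministic energy test alarms once $\mathcal E_t\ge1$. The randomized energy test alarms once $\mathcal E_t\ge U$, for one independent $U$ uniform on $(0,1)$.

The energy $\mathcal E_t$ depends only on $y_{1:t}$. The cost equals $E_P\mathcal E_T$ for every $P\in\mathcal P$, so it bounds $\mathrm{FA}$ for both tests. No further correction for repeated testing is needed.

**Theorem 4.1 (Energy tests form a complete class).** *For every test $\phi$ there is an $L$ of cost at most $\mathrm{FA}(\phi)$ such that $\mathcal E_t(y)\ge\phi_t(y)$ for all $t$ and $y$.*

Thus the randomized energy test is at least as likely as $\phi$ to have alarmed, on every input and at every time. If $\phi$ is deterministic, the same holds for the deterministic energy test.

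*Proof sketch.* Convex separation gives a quadratic majorant of $\phi_T$. Its minimum over the unobserved rewards is the energy of a triangular filter.

The next quantity measures how often the noise can imitate a degradation until its deadline.

**Definition 4.2 (Capacity).** A *packing* of $\mathbb A$ in a matrix $S\succ0$ is a finite list of vectors $\theta^j\in A_{t_j}$ and weights $p_j\ge0$ such that
$$\sum_{j:\,t_j\ge t}p_j\,\theta^j_{1:t}(\theta^j_{1:t})^\top\preceq S_t\qquad\text{for every }t.\tag{1}$$
Its *mass* is $\sum_jp_j$. The *capacity* $\operatorname{cap}(\mathbb A,S)$ is the supremum of the masses.

At time $t$, only degradations whose deadlines have not passed enter (1). Lemma A.1 shows that the expired ones can always be continued so that the covariance constraint still holds.

For $\theta\in A_t$, let $\Gamma_\theta=\tilde\theta\tilde\theta^\top+\operatorname{diag}(0,\Sigma_t)$. Put $r^2=(1-\delta)/\delta$ and
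$$B_t=\{y\in\mathbb R^t:\ (y-\theta)^\top\Sigma_t^{-1}(y-\theta)<r^2\text{ for some }\theta\in A_t\}.$$
Let $\alpha_\delta$ be the capacity of the sets $\{\tilde y:y\in B_t\}$ in $\tilde\Sigma$. Condition (1) at index $0$ gives $\alpha_\delta\le1$.

**Theorem 4.2 (Exact minimax tests).** *Consider Setup 1, with any $\Sigma\succ0$, $\mathbb A$ and $\delta$.*

*(a) The least false alarm probability over all tests is the value of*
$$\begin{aligned}
\text{minimize }\ &\operatorname{tr}(M\tilde\Sigma)\quad\text{over }M\succeq0,\ M_\theta\succeq0,\\
\text{subject to }\ &M+M_\theta\succeq e_0e_0^\top,\quad \operatorname{tr}(M_\theta\Gamma_\theta)\le\delta\quad\text{for all }t,\ \theta\in A_t.
\end{aligned}\tag{2}$$
*Here $M_\theta$ is indexed by $0,\dots,t$ and padded with zeros. A randomized energy test with $L^\top L=M$ attains the minimum.*

*(b) The least false alarm probability over deterministic tests is $\alpha_\delta$. A deterministic energy test attains it.*

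*Proof sketch.* For (a), apply Theorem 4.1 to both error probabilities. For (b), a degradation can put probability above $\delta$ on any point of $B_t$, which forces an alarm there. Alarming on $B_t$ is also sufficient when the no-alarm region is convex, as it is for an energy test.

For a finite specification, (2) is a semidefinite program of size polynomial in $T$ and the number of degradations. When false alarms are rare, its value simplifies.

**Theorem 4.3 (The capacity is the price of early detection).** *Let $\kappa=\operatorname{cap}(\mathbb A,\Sigma)$.*

*(a) If $\kappa<\delta$, some deterministic energy test has*
$$\mathrm{Miss}\le\delta,\qquad \mathrm{FA}\le\frac{\kappa}{(1-\sqrt{\kappa/\delta})^2}.$$
*It catches all the degradations on a single noise event of probability at least $1-\delta$.*

*(b) Fix any $\delta\in[0,1)$ and any noise law $P_0$ with mean zero and covariance $\preceq\Sigma$. Every test that catches each degradation on time with probability at least $1-\delta$ under $P_0$ has*
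$$\mathrm{FA}\ge(1-\delta)\frac{\kappa}{1+2\kappa}.$$
*The fraction is read as $1/2$ if $\kappa=\infty$.*

*Proof sketch.* The capacity equals the least cost of a linear filter that gives every degradation unit energy by its deadline. For (b), mix shifted copies of $P_0$ according to a packing.

The minimax value is therefore $(1+o(1))\kappa$ whenever $\delta\to0$ and $\kappa/\delta\to0$, uniformly in $T$, $\Sigma$ and $\mathbb A$. By the last claim of (a), the degradation may depend on the trajectory, as an increased action cost does. Part (a) uses only $E\xi\xi^\top\preceq\Sigma$, so an upper bound on the second moments is enough to run the test.

## 5 False Alarm Control over a Stream

**Corollary 5.1 (Restarting is optimal).** *In Setup 2, consider deterministic tests that meet $\mathbb A$ in every episode with miss probability at most $\delta$. The least attainable $\alpha_0$ is $1-(1-\alpha_\delta)^{\tilde h}$. Restarting the test of Theorem 4.2(b) in each episode attains it.*

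Small changes need several episodes. Let $\Theta\subset\mathbb R^T$ be nonempty, closed and convex, with $0\notin\Theta$. A *persistent change* starts at an arbitrary time-step and adds a profile from $\Theta$ to every episode from then on. Profiles may vary between episodes, and entries before the onset are set to zero. Uniform degradation is the case $\Theta=\{\epsilon\mathbf 1:\epsilon\ge\epsilon_0\}$ with $\epsilon_0>0$.

Let $d^*$ be the least $d$ for which some test in Setup 2 catches every such change within $d$ steps with probability at least $3/4$. For $d\le T$, let $\kappa_d$ be the capacity of this requirement for the onsets $1,\dots,T-d+1$ of one episode. Set
$$I=\min_{\theta\in\Theta}\theta^\top\Sigma^{-1}\theta,\qquad J=\min(1,I),$$
$$D(a)=\begin{cases}\min\{d\le T:\kappa_d\le a\},& I\ge1/a,\\[1ex] T\,\dfrac{\ln(J/a)}{\ln(1+I)},& I<1/a.\end{cases}$$
The first case is well defined because $\kappa_T=1/I$, as the proof below shows.

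**Theorem 5.2 (Minimax delay at all time scales).** *Let $\alpha=\alpha_0/\tilde h$, and assume $\alpha_0\le1/8$ and $\alpha\le J/100$. Then*
$$\tfrac1{12}D(2\alpha)\le d^*\le256\,D(\alpha/2).$$

*Proof sketch.* Theorem 4.3 governs delays shorter than an episode. For longer delays, reduce each episode to one weighted mean and take a majority vote over groups of episodes.

One may hope to improve on the capacity by calibrating on reference episodes, as BFAR does. This helps little when the relevant events are too rare to appear in the reference data.

**Proposition 5.3 (Limits of calibration).** *Let $P_0\in\mathcal P$ and $\kappa=\operatorname{cap}(\mathbb A,\Sigma)\le1/(2N)$. A procedure sees $N\ge1$ reference episodes and then monitors one more. Suppose it catches each degradation on time with probability at least $1-\delta$ when all the noise vectors are i.i.d. from $P_0$. Then its worst-case false alarm probability, over i.i.d. episodes with mean zero and covariance $\preceq2\Sigma$, is at least $(1-\delta)\kappa/4$.*

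On this class the test of Theorem 4.3(a) has false alarm probability at most $(2+o(1))\kappa$ as $\kappa/\delta\to0$.

## 6 Explicit Solutions

### 6.1 A drop at an unknown time

Suppose a drop of size $\epsilon$ must be caught within $d$ steps, for every onset $1,\dots,T-d+1$. Its capacity is $\kappa_d$ with $\Theta=\{\epsilon\mathbf 1\}$.

Assume that $\Sigma$ is stationary, with a fixed continuous positive spectral density $f$. For finitely supported weights $u=(u_1,u_2,\dots)$ with Fourier transform $\hat u$, define
$$V(u)=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat u|^2f,\qquad W(u)=\sum_{k=1}^d(u_1+\dots+u_k)^2,\qquad\lambda_d=\sup_{u\ne0}\frac{W(u)}{V(u)}.$$
We normalize $f$ so that $V(u)$ is the variance of the weighted sum, and put $\sigma^2=f(0)$.

**Theorem 6.1 (The square-root law).**

*(a) For fixed $d$, $\kappa_d/T\to1/(\epsilon^2\lambda_d)$ as $T\to\infty$.*

*(b) If $\Sigma=\sigma^2\mathrm{Id}$, then $(T-d+1)\rho\le\kappa_d\le T\rho$, where $\rho=\frac{4\sigma^2}{\epsilon^2}\sin^2\frac{\pi}{4d+2}$.*

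*(c) As $d\to\infty$ with $d/T\to0$,*
$$\kappa_d=(1+o(1))\frac{\pi^2\sigma^2T}{4\epsilon^2d^2}.$$
*A moving average with weights $u_i\propto\cos\frac{(2i-1)\pi}{4d+2}$, $i=1,\dots,d$, attains this value as the filter.*

*(d) Let $d_0=\frac{\pi\sigma}{2\epsilon}\sqrt{T/\alpha}$. Suppose $\delta\to0$, $\alpha/\delta\to0$, $d_0\to\infty$ and $d_0/T\to0$. Then the least delay attainable with $\mathrm{FA}\le\alpha$ and $\mathrm{Miss}\le\delta$ is $(1+o(1))d_0$.*

*Proof sketch.* With equal weights on all onsets, (1) becomes an eigenvalue bound. The corresponding eigenvector is the filter.

### 6.2 Other degradations

**Proposition 6.2.** *Write $\kappa=\operatorname{cap}(\mathbb A,\Sigma)$, and let $\Delta>0$.*

*(a) **Unknown size.** Let $A_t=\{\epsilon\mathbf 1:\epsilon\ge\epsilon_t\}$, where $\infty=\epsilon_0>\epsilon_1\ge\dots\ge\epsilon_T>0$. With $v_t=1/(\mathbf 1^\top\Sigma_t^{-1}\mathbf 1)$,*
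$$\kappa=\sum_{t=1}^Tv_t(\epsilon_t^{-2}-\epsilon_{t-1}^{-2}).$$

*(b) **Total lost reward.** Let $\Sigma=\mathrm{Id}$ and $A_t=\{\theta\ge0:\sum_s\theta_s\ge\Delta\}$. Then $\kappa=(1+o(1))\,T\ln^2T/(\pi\Delta)^2$ as $T\to\infty$.*

*(c) **Losses mixed with gains.** Let $A_t=\{\theta:\sum_s\max(\theta_s,0)\ge\Delta\}$ and $\varsigma=\sum_t\sqrt{\Sigma_{tt}}$. Then*
$$\frac{\varsigma^2}{2\pi\Delta^2}\le\kappa\le\frac{\varsigma^2}{\Delta^2}.$$

In (a), the filter that attains the capacity accumulates the squared UDT statistics of all prefixes. Part (c) addresses a case that Greenberg & Mannor leave for future work. When arbitrary gains may mask the losses, the correlations change the capacity by at most a factor $2\pi$.

### 6.3 Comparison with likelihood-ratio scanning

For a drop at an unknown time, the natural extension of UDT computes $\theta^\top\Sigma_t^{-1}Y_{1:t}$ for each degradation $\theta$ at its deadline $t$ (cf. Willsky & Jones, 1976). We call such a test a *scan* if it alarms whenever one of these statistics reaches its noiseless value $\theta^\top\Sigma_t^{-1}\theta$. Lower thresholds are allowed.

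**Proposition 6.3 (Scans can lose a factor of order $d$).** *For every $d\le T/2$ there is a first-order autoregressive covariance with the following property. For fixed $\delta$ and $\epsilon\to\infty$, the $\mathrm{FA}$ of every scan is at least $(1-o(1))\,d/(2\pi^2)$ times the minimax value.*

*Proof sketch.* A single large innovation triggers the scan. The energy test relies instead on the small persistent shift that follows the onset.

## 7 Related Work

**Sequential change detection** has an exact minimax theory for known i.i.d. laws (Lorden, 1971; Moustakides, 1986). Asymptotic results cover known dependent laws (Lai, 1998) and independent periodic observations (Banerjee et al., 2019). The closest formulation to Setup 1 is that of Cao et al. (2018), who also assign deadlines to signal shapes. They assume sub-Gaussian noise, divide the false alarm budget among the time-steps, and prove near-optimality in the Gaussian case. Tang et al. (2026) study independent heavy-tailed observations. The second branch of $D(a)$ has the same form as their scalar rates, and our test for it is a standard median of means. The new part of Theorem 5.2 is the within-episode branch and its combination with the second.

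**Testing under moment constraints** goes back to sharp Chebyshev inequalities (Marshall & Olkin, 1960; Isii, 1962), later cast as semidefinite programs (Vandenberghe et al., 2007). The fixed-sample case of Theorem 4.1 is this classical duality. Lanckriet et al. (2002) optimize linear rules for two given means and covariances, using the convexity argument that we use in Theorem 4.2(b). Magesh et al. (2022) treat fixed-sample tests under general moment constraints. Renganathan et al. (2020) use moment bounds to set the per-step threshold of a given detector. Uniform random thresholds are studied by Ramdas & Manole (2023). To our knowledge, the optimization over all stopping rules, the capacity formula and the square-root law are new.

**Matrix completion** supplies Lemma A.1, a finite-dimensional form of Arveson's (1975) distance formula, which we prove by Parrott's (1978) one-step extension. The factor $\ln^2T$ in Proposition 6.2(b) is the Rademacher–Menshov factor. Its constant and the factorization used there are known from the study of the partial-sum matrix (Bennett, 1977; Fichtenberger et al., 2023).

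## 8 Summary

When only the mean and covariance are known, minimax detection within an episode has an exact solution: filter the rewards causally and accumulate the energy. The capacity of the requirements gives the cost in false alarms when these are rare, and can be evaluated in several natural cases.

For deadlines spanning several episodes, our result is tight only up to constants. The lower bounds concern the whole moment class, so further knowledge, such as a bound on the rewards, may permit better tests. Sharp constants across episodes and an empirical study remain open.

## Appendix A: Supplementary Calculations

### A.1 Three lemmas

The first two lemmas hold for any $S\succ0$, whether the indices start at 0 or at 1.

**Lemma A.1 (Continuation after the deadline).** *Vectors that satisfy (1) extend to full-length vectors $\bar\theta^j$ with $\sum_jp_j\bar\theta^j(\bar\theta^j)^\top\preceq S$.*

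*Proof.* We may discard zero weights. Write $S=CC^\top$ with $C$ lower-triangular. Multiplication by $C^{-1}$ commutes with taking prefixes, so we may assume $S=\mathrm{Id}$. We build the matrix with columns $\sqrt{p_j}\,\bar\theta^j$ row by row, keeping its operator norm at most 1.

Suppose the rows before $t$ form a contraction $[F\ K]$, where $K$ holds the columns with $t_j\ge t$. Let $b$ be the prescribed part of row $t$. By (1), $K^\top K+b^\top b\preceq\mathrm{Id}$. Also $FF^\top+KK^\top\preceq\mathrm{Id}$. Hence
$$b=a(\mathrm{Id}-K^\top K)^{1/2},\qquad F=(\mathrm{Id}-KK^\top)^{1/2}Z$$
for a row vector $a$ and a matrix $Z$ of norm at most 1. Fill the rest of row $t$ with $-aK^\top Z$. Then
$$\begin{pmatrix}F&K\\-aK^\top Z&b\end{pmatrix}=
\begin{pmatrix}\mathrm{Id}&0\\0&a\end{pmatrix}
\begin{pmatrix}(\mathrm{Id}-KK^\top)^{1/2}&K\\-K^\top&(\mathrm{Id}-K^\top K)^{1/2}\end{pmatrix}
\begin{pmatrix}Z&0\\0&\mathrm{Id}\end{pmatrix}.$$
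The middle factor is orthogonal and the other two are contractions. Empty blocks are omitted. ∎

Call a lower-triangular $L$ *admissible* if $|L_t\theta|\ge1$ for all $t$ and $\theta\in A_t$. Its cost is $\operatorname{tr}(LSL^\top)$.

**Lemma A.2 (Duality).**

*(i) Every $M\succeq0$ equals $L^\top L$ for a lower-triangular $L$ such that, for all $t$ and $y$, $|L_ty|^2$ is the minimum of $x^\top Mx$ over the extensions $x$ of $y$.*

*(ii) Every admissible $L$ has cost at least $\operatorname{cap}(\mathbb A,S)$. If the capacity is finite, some admissible $L$ attains it.*

*Proof.* (i) Let $n$ be the last index. If $M_{nn}>0$, take $M_{n\cdot}/\sqrt{M_{nn}}$ as the last row of $L$. By completing the square, $x^\top Mx-(Lx)_n^2$ is the minimum of $x^\top Mx$ over $x_n$. This is a nonnegative quadratic form in the earlier coordinates. If $M_{nn}=0$, the form does not involve $x_n$, and we take a zero row. Continue by induction.

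(ii) For any packing, Lemma A.1 gives
$$\sum_jp_j\le\sum_jp_j|L\bar\theta^j|^2\le\operatorname{tr}(LSL^\top).$$

Now suppose $c=\operatorname{cap}(\mathbb A,S)$ is finite. It is positive because $S\succ0$. Let $\mathcal X$ be the set of full-length vectors with a prefix in some $A_t$. The convex hull of $\{xx^\top:x\in\mathcal X\}$ is disjoint from the open convex set $\{R:R\prec S/c\}$. Indeed, a common point would be $\preceq S/c'$ for some $c'>c$, and would give a packing of mass $c'$.

Separation gives a symmetric $M\ne0$ with $\operatorname{tr}(MR)\le x^\top Mx$ for all $R\prec S/c$ and $x\in\mathcal X$. Since any positive semidefinite matrix can be subtracted from $R$, we have $M\succeq0$. Scale $M$ so that $\operatorname{tr}(MS)=c$. Letting $R\to S/c$ gives $x^\top Mx\ge1$ on $\mathcal X$. The factor $L$ from (i) is then admissible and has cost $c$. ∎

**Lemma A.3 (Hiding degradations in the noise).**

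*(i) Suppose vectors $\tilde y^j=(1,y^j)$ with weights $q_j$ satisfy (1) for $\tilde\Sigma$. For every $c\in(0,1)$, some $P\in\mathcal P$ dominates a measure with atoms $cq_j$ at extensions of the $y^j$.*

*(ii) Take a packing of mass $m$ in $\Sigma$, extended by Lemma A.1. Let $\xi$ have mean zero and covariance $\preceq\Sigma$. Then some $P\in\mathcal P$ dominates*
$$\frac1{1+2m}\sum_jp_j\operatorname{Law}(\bar\theta^j+\xi).$$

*Proof.* Let $\nu$ be any measure of mass below 1 for which $R=\tilde\Sigma-\int\tilde y\tilde y^\top d\nu\succeq0$. Then $R_{00}>0$, and $R/R_{00}=E_G\tilde y\tilde y^\top$ for a possibly degenerate normal law $G$. Thus $P=\nu+R_{00}G$ lies in $\mathcal P$ and dominates $\nu$.

In (i), Lemma A.1 supplies both conditions on $\nu$. In (ii), the mass is $m/(1+2m)<1$. For any $(a,w)$, with $s^2=w^\top\Sigma w$,
$$\sum_jp_jE\big(a+w^\top\bar\theta^j+w^\top\xi\big)^2\le(|a|\sqrt m+s)^2+ms^2\le(1+2m)(a^2+s^2).$$
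This is the condition $R\succeq0$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** If $\phi$ never alarms, take $L=0$. Otherwise consider the specification formed by the sets
$$\{\tilde y/\sqrt{\phi_t(y)}:\ \phi_t(y)>0\}.$$
Take a packing of it in $\tilde\Sigma$, with weights $p_j$. The vectors $\tilde y^j$ satisfy (1) with weights $q_j=p_j/\phi_{t_j}(y^j)$. By Lemma A.3(i), for every $c<1$,
$$\mathrm{FA}(\phi)\ge c\sum_jq_j\phi_{t_j}(y^j)=c\sum_jp_j.$$
The capacity is therefore at most $\mathrm{FA}(\phi)$. Lemma A.2 gives an admissible $L$ of at most this cost, and admissibility says that $\mathcal E_t(y)\ge\phi_t(y)$. ∎

**Proof of Theorem 4.2(a).** Let $M$ be feasible in (2), and factor it by Lemma A.2(i). For $\theta\in A_t$ and $y\in\mathbb R^t$, minimizing over extensions gives $\mathcal E_t(y)\ge1-\tilde y^\top M_\theta\tilde y$. The probability that the randomized energy test has not alarmed on $y$ is therefore
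$$\max(1-\mathcal E_t(y),0)\le\tilde y^\top M_\theta\tilde y.$$
At $y=\theta+\xi_{1:t}$, the right side has expectation $\operatorname{tr}(M_\theta\Gamma_\theta)\le\delta$. Also $\mathrm{FA}\le\operatorname{tr}(M\tilde\Sigma)$.

Conversely, suppose $\mathrm{Miss}(\phi)\le\delta$. Theorem 4.1 gives $M=L^\top L$ with $\operatorname{tr}(M\tilde\Sigma)\le\mathrm{FA}(\phi)$ and $\tilde y^\top M\tilde y\ge\phi_t(y_{1:t})$ for all $t$ and $y\in\mathbb R^T$.

Fix $\theta\in A_t$. Consider the auxiliary test that can alarm only at time $t$, and does so on input $z$ with probability $1-\phi_t(\theta+z)$. Its $\mathrm{FA}$ is at most $\delta$. Apply Theorem 4.1 to it, and express its energy at time $t$ in the variable $y=\theta+z$. This gives $M_\theta\succeq0$ with
$$\tilde y^\top M_\theta\tilde y\ge1-\phi_t(y),\qquad\operatorname{tr}(M_\theta\Gamma_\theta)\le\delta.$$
Thus $\tilde y^\top(M+M_\theta)\tilde y\ge1$ for all $y\in\mathbb R^T$. Homogeneity and continuity give $M+M_\theta\succeq e_0e_0^\top$.

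Finally, $\Gamma_\theta\succ0$, so each $M_\theta$ ranges over a compact set and the feasible matrices $M$ form a closed set. This set contains $e_0e_0^\top$. Since $\tilde\Sigma\succ0$, the minimum is attained. ∎

**Proof of Theorem 4.2(b).** Let $\phi$ be deterministic with $\mathrm{Miss}(\phi)\le\delta$. Take $y\in B_t$, a corresponding $\theta$, and $z=y-\theta$. The single vector $\tilde z$ satisfies (1) for $\tilde\Sigma$ with weight
$$\frac1{1+z^\top\Sigma_t^{-1}z}>\frac1{1+r^2}=\delta.$$
By Lemma A.3(i), some $P\in\mathcal P$ has $P(\xi_{1:t}=z)>\delta$. Hence $\phi_t(y)=1$ on all of $B_t$. Applying Lemma A.3(i) to the packings that define $\alpha_\delta$ now gives $\mathrm{FA}(\phi)\ge\alpha_\delta$.

For attainment, Lemma A.2 gives a filter of cost $\alpha_\delta$ with $\mathcal E_t\ge1$ on $B_t$. Fix $\theta\in A_t$. The no-alarm region $\{y:\mathcal E_t(y)<1\}$ is convex and is disjoint from the open ellipsoid of radius $r$ around $\theta$. If this region is nonempty, separation gives $w$ with $w^\top\Sigma_tw=1$ and $w^\top(y-\theta)\le-r$ throughout it. Cantelli's inequality bounds the miss probability by
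$$P(w^\top\xi_{1:t}\le-r)\le\frac1{1+r^2}=\delta.\qquad∎$$

**Proof of Theorem 4.3.** (a) Let $L$ be admissible for $(\mathbb A,\Sigma)$ with cost $\kappa$, and put $\eta=\sqrt{\kappa/\delta}$. Alarm once $|L_tY_{1:t}|\ge1-\eta$. After rescaling and padding with zeros, this is a deterministic energy test.

Markov's inequality gives $\mathrm{FA}\le\kappa/(1-\eta)^2$ and $P(|L\xi|>\eta)\le\delta$. When $|L\xi|\le\eta$, every $\theta\in A_t$ satisfies $|L_t(\theta+\xi_{1:t})|\ge1-\eta$.

(b) Take a packing of mass $m$ and the law $P$ from Lemma A.3(ii), with $\xi\sim P_0$. Under component $j$, the test alarms by $t_j$ with probability at least $1-\delta$. Its alarm probability under $P$ is thus at least $(1-\delta)m/(1+2m)$. Let $m\to\kappa$. ∎

### A.3 Proofs for Section 5

**Proof of Corollary 5.1.** Independence of the episodes gives the upper bound. For the lower bound, after any history without an alarm, the test must alarm on every $B_t$. Lemma A.3(i) gives laws under which an episode has a prefix in some $B_t$ with probability arbitrarily close to $\alpha_\delta$ or larger. Draw the first $\tilde h$ episodes independently from such a law. ∎

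**Proof of Theorem 5.2.** Let $\theta_*$ attain $I$, and put $\ell(y)=\theta_*^\top\Sigma^{-1}y/I$. Convexity gives $\ell\ge1$ on $\Theta$, and $\operatorname{Var}\ell(\xi)=1/I$. The filter whose only nonzero row is $\ell$, at time $T$, gives $\kappa_T\le1/I$. The weight $1/I$ on $\theta_*$ gives equality.

*Lower bound within an episode.* Suppose a delay $d\le T$ is attainable. Take a packing of mass $m$ for $\kappa_d$, and draw all episodes from the law of Lemma A.3(ii) with $\xi\sim N(0,\Sigma)$. After any history without an alarm, the next episode raises one with probability at least $q=\frac34\,m/(1+2m)$. Hence
$$q\tilde h\le-\ln(1-\alpha_0)\le\tfrac87\alpha_0.$$
Since $\alpha\le1/100$, this gives $m\le2\alpha$, and so $\kappa_d\le2\alpha$. If $I\ge1/(2\alpha)$, it follows that $d^*\ge D(2\alpha)$. If $I<1/(2\alpha)$, it follows that $d^*>T$.

*Lower bound across episodes.* In the latter case put $k=\lceil d^*/T\rceil\le2d^*/T$. After any history without an alarm, $k$ episodes from $N(\theta_*,\Sigma)$ raise one with probability at least $3/4$. Choose the null law as follows.

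- If $I\le1$, take $P=N(0,\Sigma)$. The likelihood ratio of the $k$ episodes has second moment $e^{kI}$. By Cauchy–Schwarz, they raise a false alarm with probability at least $\frac9{16}e^{-kI}$.
- If $I>1$, Lemma A.3(ii) gives $P\ge N(\theta_*,\Sigma)/(I+2)$. The corresponding probability is at least $\frac34(I+2)^{-k}$.

Both bounds are at least $q=\frac12(1+I)^{-2k}$. Taking $\lceil1/q\rceil\le2/q$ blocks of $k$ episodes gives
$$1-e^{-1}\le2k\alpha/q+\alpha_0,$$
so $q\le4k\alpha$. Using $kJ\le(1+I)^k$ and $J/\alpha\ge100$, we obtain
$$(1+I)^{3k}\ge\frac J{8\alpha}\ge\sqrt{\frac J{2\alpha}}.$$
Therefore $d^*\ge kT/2\ge D(2\alpha)/12$.

*Upper bound when $I\ge2/\alpha$.* Put $d=D(\alpha/2)$, and restart the test of Theorem 4.3(a) with $\delta=1/4$ in each episode. Since $\kappa_d\le\alpha/2\le1/200$, each episode has false alarm probability at most $\alpha$. Onsets up to $T-d+1$ are caught within $d$ steps with probability at least $3/4$. A later onset affects the next episode from its first step, so the same guarantee holds within $2d$ steps.

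*Upper bound when $I<2/\alpha$.* Put
$$g=\lceil64/I\rceil,\qquad\gamma=\frac{16}{gI}\le\frac14,\qquad n=\left\lceil\frac{2\ln(J/\alpha)}{\ln(1/\gamma)}\right\rceil.$$
Divide the episodes into groups of $g$, with a uniformly random initial offset. A group votes for a change if its average of $\ell$ is at least $1/2$. At the end of each group from the $n$th onward, alarm if at least half of the last $n$ groups voted for a change.

By Chebyshev's inequality, a wholly unchanged or wholly changed group votes wrongly with probability at most $\gamma/4$. At least half of $n$ such groups vote wrongly with probability at most
$$2^n(\gamma/4)^{n/2}=\gamma^{n/2}\le\alpha/J.$$
A given episode ends a group with probability at most $1/g\le J$, so its false alarm probability is at most $\alpha$. For every offset, a change is caught within $(n+1)gT$ steps with probability at least $0.99$.

If $I\le64$, then $g\le128/\ln(1+I)$ and $n+1\le2\ln(J/\alpha)$. If $I>64$, then $g=J=1$, $\ln(1/\gamma)\ge\frac14\ln(1+I)$ and $\ln(1+I)\le2\ln(2/\alpha)$. These give $n+1\le12\ln(2/\alpha)/\ln(1+I)$. In both cases the delay is at most $256D(\alpha/2)$. ∎

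**Proof of Proposition 5.3.** Extend a packing of mass $m$ by Lemma A.1. With $\xi\sim P_0$, set
$$P=(1-m)P_0+\tfrac12\sum_jp_j\big[\operatorname{Law}(\xi+\bar\theta^j)+\operatorname{Law}(\xi-\bar\theta^j)\big].$$
This law has mean zero and covariance $\preceq2\Sigma$. All reference episodes come from its first component with probability at least $1-Nm\ge1/2$. Independently, the monitored episode comes from a component shifted by some $+\bar\theta^j$ with probability $m/2$. The alarm probability is thus at least $(1-\delta)m/4$. Let $m\to\kappa$. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 6.1.** We first show that, for every $u$ with $W(u)>0$,
$$\frac{T-d+1}{\epsilon^2\lambda_d}\le\kappa_d\le\frac{\sum_{t=1}^TV(u_{1:t})}{\epsilon^2W(u)}.\tag{3}$$

For the lower bound, give each onset the weight $1/(\epsilon^2\lambda_d)$. At time $t$, each nonzero vector in (1) equals $\epsilon$ on its last $k$ coordinates and zero elsewhere, for distinct $k\le d$. Take $w\in\mathbb R^t$ and let $w'$ be its reversal. The quadratic form of the left side of (1) at $w$ is at most $W(w')/\lambda_d\le V(w')=w^\top\Sigma_tw$.

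For the upper bound, use the filter
$$(Ly)_t=\frac1{\epsilon\sqrt{W(u)}}\sum_{i\le t}u_iy_{t+1-i}.\tag{4}$$
At the $k$th step of a drop, its output is $(u_1+\dots+u_k)/\sqrt{W(u)}$. Its energy at the deadline is therefore 1, and its cost is the right side of (3).

(a) For fixed $u$, the numerator of the upper bound is $TV(u)+O(1)$. Let $T\to\infty$ and then optimize over $u$.

(b) Write $s_k=u_1+\dots+u_k$ and $s_0=0$. The form $\sum_{k\le d}(s_k-s_{k-1})^2$ has eigenvectors $s_k=\sin k\omega$ and eigenvalues $4\sin^2(\omega/2)$, where $\omega=(2j-1)\pi/(2d+1)$ for $j=1,\dots,d$. Hence
$$\sup_u\frac{W(u)}{|u|^2}=\Lambda_d:=\Big(4\sin^2\frac\pi{4d+2}\Big)^{-1}.$$
The maximizing unit vector is
$$u_i=\frac2{\sqrt{2d+1}}\cos\frac{(2i-1)\pi}{4d+2},\qquad i\le d.\tag{5}$$
Substitute in (3), using $V(u_{1:t})\le\sigma^2$.

(c) For a finitely supported sequence $x$ on $\mathbb Z$, let $Q(x)=\sum_i(x_i-x_{i-1})^2$. Since $f$ is continuous and positive, every $\eta>0$ has a constant $C_\eta$ such that
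$$f(\omega)\le\sigma^2+\eta+C_\eta|1-e^{i\omega}|^2,\qquad\frac1{f(\omega)}\le\sigma^{-2}+\eta+C_\eta|1-e^{i\omega}|^2.$$

The window (5) is positive and decreasing, so each truncation has $Q(u_{1:t})\le4u_1^2\le8/d$. By Parseval's identity, $V(u_{1:t})\le\sigma^2+\eta+8C_\eta/d$. With $\Lambda_d\sim4d^2/\pi^2$, (3) gives the upper bound.

For the lower bound, take any $u$ and any unit vector $v\in\mathbb R^d$. Put $x_i=\sum_{k=i}^dv_k$ for $1\le i\le d$, and $x_i=0$ otherwise. Then $|x|^2\le\Lambda_d$ and $Q(x)=x_1^2+1\le d+1$. By Cauchy–Schwarz,
$$\Big(\sum_kv_ks_k\Big)^2=\Big(\sum_iu_ix_i\Big)^2\le\frac{V(u)}{2\pi}\int\frac{|\hat x|^2}f\le V(u)\big[(\sigma^{-2}+\eta)\Lambda_d+C_\eta(d+1)\big].$$
Maximizing over $v$ and $u$ gives $\lambda_d\le(1+o(1))\Lambda_d/\sigma^2$. Now apply (3).

(d) The error term in (c) does not depend on $\epsilon$, since $\kappa_d$ is proportional to $\epsilon^{-2}$. For fixed $c>0$ and $d=\lceil cd_0\rceil$, we thus have $\kappa_d\sim\alpha/c^2$. By Theorem 4.3, this delay is eventually attainable if $c>1$ and unattainable if $c<1$. Attainability is monotone in $d$. ∎

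**Proof of Proposition 6.2.** (a) The number $v_t$ is the least variance of $w^\top\xi_{1:t}$ subject to $w^\top\mathbf 1=1$, so it is nonincreasing. Put $v_{T+1}=0$, and give $\epsilon_t\mathbf 1\in A_t$ the weight $(v_t-v_{t+1})/\epsilon_t^2$. The left side of (1) is $v_t\mathbf 1\mathbf 1^\top\preceq\Sigma_t$. Summation by parts shows that the mass is the stated sum. The filter
$$(Ly)_t=(\epsilon_t^{-2}-\epsilon_{t-1}^{-2})^{1/2}\,v_t\,\mathbf 1^\top\Sigma_t^{-1}y_{1:t}$$
has the same cost, and its energy on $\epsilon\mathbf 1$ at time $t$ is $\epsilon^2/\epsilon_t^2$.

(b) The matrix $H_{st}=1/(t-s+\frac12)$ has norm at most $\pi$. Indeed, it is Toeplitz, and its entries are Fourier coefficients of $i\pi e^{-i\omega/2}$ on $(0,2\pi)$. The first $t$ entries of column $t$ are positive, with sum $h_t\ge\ln t$. Scale this column by $\Delta/h_t$, and give it deadline $t$ and weight $h_t^2/(\pi\Delta)^2$. The weighted outer products of the full columns sum to $HH^\top/\pi^2\preceq\mathrm{Id}$. Hence $\kappa\ge\sum_t\ln^2t/(\pi\Delta)^2$.

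For the upper bound, let $R$ be the lower-triangular Toeplitz matrix of the coefficients $a_k=\binom{2k}k4^{-k}$ of $(1-z)^{-1/2}$. Then $R^2$ is the partial-sum matrix, and $b=\sum_{k<T}a_k^2\sim(\ln T)/\pi$. By Cauchy–Schwarz, $(\sum_{s\le t}y_s)^2\le b\,|R_ty_{1:t}|^2$. Thus $\sqrt b\,R/\Delta$ is admissible, with cost at most $Tb^2/\Delta^2$.

(c) By Cauchy–Schwarz, the diagonal filter with $L_{tt}^2=\varsigma/(\Delta^2\sqrt{\Sigma_{tt}})$ is admissible. Its cost is $\varsigma^2/\Delta^2$. Conversely, by homogeneity every admissible filter satisfies $|Ly|\ge\sum_t\max(y_t,0)/\Delta$. Taking $y\sim N(0,\Sigma)$ and using Jensen's inequality gives
$$\operatorname{tr}(L\Sigma L^\top)=E|Ly|^2\ge\frac{\varsigma^2}{2\pi\Delta^2}.$$
Lemma A.2 completes the proof. ∎

**Proof of Proposition 6.3.** Let $\Sigma=CC^\top$, where $(C^{-1}y)_t=y_t-(1-d^{-1/2})y_{t-1}$ and $y_0=0$. After whitening by $C^{-1}$, the $d$ entries of a drop become
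$$\epsilon\,(1,d^{-1/2},\dots,d^{-1/2}),$$
with squared norm below $2\epsilon^2$.

A whitened path with a single nonzero entry $2\epsilon$ at an onset gives the corresponding scan statistic the value $2\epsilon^2$. It therefore triggers every scan. These $T-d+1$ paths, with weights $1/(4\epsilon^2)$, satisfy (1). Theorem 4.3(b), applied to these paths with zero noise and $\delta=0$, shows that every scan has
$$\mathrm{FA}\ge(1-o(1))\frac{T-d+1}{4\epsilon^2}.$$

Now apply the filter (4)–(5) to $C^{-1}y$, with $\epsilon/\sqrt d$ in place of $\epsilon$. Its weights are positive and every whitened entry of the drop is at least $\epsilon/\sqrt d$, so it is admissible. Hence
$$\kappa_d\le\frac{Td}{\epsilon^2\Lambda_d}\le\frac{\pi^2T}{4d\epsilon^2}.$$
By Theorem 4.3(a), the minimax value is at most $1+o(1)$ times this bound. Since $T-d+1\ge T/2$, the ratio is at least $(1-o(1))\,d/(2\pi^2)$. ∎
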